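# Generalization error bounds for kernel tensor completion without logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels allow a tensor completion method to use prior information and to predict slices that were never observed. The generalization error of the factorized kernel method is governed by the injective norm of a randomly signed sum of rank-one tensors, whose entries are in general dependent. This paper bounds the mean of that norm, for every order, all kernels and every sampling pattern. The bound is a constant times the largest root-mean-square fibre norm, plus a polylogarithmic multiple of the weak standard deviation. It determines the Rademacher complexity up to a constant factor whenever the second term is the smaller one.

## I. Introduction

Tensor completion estimates the missing entries of an array with $r\ge2$ indices. Similarities among the objects labelled by each index can be encoded in one kernel per mode, and used in two ways. Kernel tensor completion (KTC) fits a low-rank model whose factors lie in the corresponding reproducing kernel Hilbert spaces [3]. For $r=2$ this is kernel matrix completion. Kronecker regression [2] drops the low-rank structure and performs ridge regression with the product kernel.

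Giménez-Febrer, Pagès-Zamora and Giannakis [1] compared the generalization error (GE) of the two methods for matrices. Their first bound for the factorized method follows [5] and grows with the matrix size. Their second is size-free, but it also holds for the entire Kronecker class, so it cannot show what factorization gains. Finer matrix bounds, with a logarithmic factor, appear in [6]. For any order, the quantity to be estimated is the expected injective norm of a random tensor $X$.

Two parameters of $X$ play a role: the largest root-mean-square norm $\sigma$ of a fibre, and the largest standard deviation $\sigma_*$ in a rank-one direction. For independent entries, bounds of the form $\sigma+\sigma_*\cdot\mathrm{polylog}$ are known for matrices [7] and tensors [8], and Dai and Wang [9] recently obtained two-sided estimates for Gaussian tensors. These results cover diagonal kernels. A bound of the same form was conjectured for all Gaussian matrices [10, Conj. 1.6], but it fails with any power of the logarithm [11]. The general matrix theory [11], [12] uses a larger parameter than $\sigma_*$, and relies on traces and operators that have no counterpart for $r\ge3$. Bounds for general tensor series [13], [14] can exceed $\sigma$ by a power of the dimension. For rank-one summands, Rudelson's argument can be adapted, at the cost of a logarithmic factor in the leading term [15].

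The present paper proves that the bound $\sigma+\sigma_*\cdot\mathrm{polylog}$ holds for arbitrary rank-one summands of any order. Since $\sigma$ is also a lower bound, this gives the exact order of the Rademacher complexity of KTC unless $\sigma_*$ is within a polylogarithmic factor of $\sigma$. The power of the logarithm is not optimized, and for diagonal kernels it is worse than in [7]–[9]. The chaining step follows an idea of [9]. The new part is the estimate that this step needs for general kernels, which we obtain from a container lemma for level sets of linear forms.

## II. Tensor completion with prior information

Let $Y\in\mathbb R^{N_1\times\dots\times N_r}$ be the data. Mode $j$ has a kernel matrix $K_j=\Phi_j\Phi_j^\top$, with $\Phi_j\in\mathbb R^{N_j\times d_j}$. For an entry $i=(i_1,\dots,i_r)$, let $\phi_i^j$ be row $i_j$ of $\Phi_j$, and put $\phi_i=\phi_i^1\otimes\dots\otimes\phi_i^r$. Both methods predict $F_i=\langle\Theta,\phi_i\rangle$ for a coefficient tensor $\Theta$.

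Kronecker regression penalizes the Frobenius norm of $\Theta$, which leads to the class
$$\mathcal F_R=\{F:\|\Theta\|_{\rm F}\le t\}.$$
KTC uses $p\ge1$ components and penalizes the squared kernel norms of their factors. Its class is
$$\mathcal F_K=\Big\{F:\ \Theta=\sum_{b=1}^p\alpha_b^1\otimes\dots\otimes\alpha_b^r,\quad \sum_{b,j}\|\alpha_b^j\|^2\le r\,t^{2/r}\Big\}.$$
By the arithmetic-geometric mean inequality, every member of $\mathcal F_K$ satisfies
$$\sum_b\prod_j\|\alpha_b^j\|\le t,\tag{1}$$
and a single component can attain equality. In particular, $\mathcal F_K\subset\mathcal F_R$.

## III. Generalization error in tensor completion

We use the transductive model of [1], [4]. An arbitrary set $\mathcal S_n$ of $n$ entries is split uniformly at random into $m$ training entries and $u$ testing entries. The GE of $F$ is its average testing loss minus its average training loss. Let $q=1/m+1/u$, and let $\varepsilon_i$ be independent uniform signs.

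**Definition 1.** The transductive Rademacher complexity (TRC) of a class $\mathcal F$ is
$$R_n(\mathcal F)=q\,\mathbb E\sup_{F\in\mathcal F}\sum_{i\in\mathcal S_n}\varepsilon_iF_i .$$

**Theorem 1** ([4]). *If the loss is $\gamma$-Lipschitz in the prediction and takes values in $[0,1]$, then with probability at least $1-\delta$ every $F\in\mathcal F$ has GE at most*
$$\gamma R_n(\mathcal F)+5.05\,q\sqrt{\min(m,u)}+\sqrt{2q\log(1/\delta)}.$$

The TRC is also a lower bound in the worst case. Take $m=u$, the absolute loss, and data $Y_i=\pm\bar F$ with random signs, where $\bar F$ bounds all predictions in absolute value. The largest GE in the class then has mean exactly $R_n(\mathcal F)/2$.

For both classes, the TRC is expressed through the random tensor
$$X=\sum_{i\in\mathcal S_n}\varepsilon_i\,\phi_i^1\otimes\dots\otimes\phi_i^r .$$

### A. Rademacher complexity for Kronecker regression

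Let $\tau^2=\sum_i\|\phi_i\|_{\rm F}^2$ be the trace of the sampled Kronecker kernel, and assume $\tau>0$. We have $R_n(\mathcal F_R)=qt\,\mathbb E\|X\|_{\rm F}$. The first moment of any norm of a Rademacher sum is at least $1/\sqrt2$ times its root mean square [16]. Hence
$$qt\tau/\sqrt2\le R_n(\mathcal F_R)\le qt\tau .\tag{2}$$
For $r=2$, the right side is also the size-free bound derived in [1] for the factorized class.

### B. Rademacher complexity for KTC

Let $B_j$ be the Euclidean unit ball of $\mathbb R^{d_j}$. Suprema over $v$ are taken over $v_j\in B_j$. By (1),
$$R_n(\mathcal F_K)=qt\,\mathbb E\|X\|,\qquad \|X\|=\sup_v\langle X,v_1\otimes\dots\otimes v_r\rangle .$$
Define
$$\sigma^2=\max_j\sup_v\sum_i\|\phi_i^j\|^2\prod_{l\ne j}\langle\phi_i^l,v_l\rangle^2,\qquad \sigma_*^2=\sup_v\sum_i\prod_l\langle\phi_i^l,v_l\rangle^2 .$$
Then $\sigma_*\le\sigma\le\tau$. Put $L=\log(e\tau/\sigma)$. Throughout, constants depend only on $r$, and $C$ may change from line to line.

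**Theorem 2.** *For every $r\ge2$ there are constants $C$ and $c$ such that, for arbitrary vectors $\phi_i^j$,*
$$\frac{\sigma}{\sqrt2}\le\mathbb E\|X\|\le C\min\big\{\sigma+\sigma_*L^{c},\ \sigma\sqrt L\big\}.\tag{3}$$
*In particular, for all kernels and sampling sets with $\sigma_*L^c\le\sigma$,*
$$qt\sigma/\sqrt2\le R_n(\mathcal F_K)\le 2C\,qt\sigma .$$

*Proof.* Contract $X$ in all modes but one with the vectors that attain $\sigma$. The result is a vector-valued Rademacher sum with mean square norm $\sigma^2$, so the lower bound follows as in (2).

For the upper bounds, Section III-C attaches a number $\kappa\ge1$ to every family with
$$\sigma\le1,\qquad\tau\le e^L.\tag{4}$$
Theorem 3 gives $\mathbb E\|X\|\le C\sqrt\kappa$. Theorem 4 gives $\kappa\le CL$ in all cases, and $\kappa\le C$ if $\sigma_*\le(2L)^{-c}$. Rescale $X$ so that $\sigma=1$ to obtain the second bound in (3). Rescale it so that $\sigma+\sigma_*(2L)^c=1$ to obtain the first. Both rescalings satisfy (4). ∎

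The parameters in (3) involve only kernel values between sampled objects, so unsampled slices have no effect. The trace $\tau$, which determines the TRC of Kronecker regression, enters only through a logarithm. The proof also applies to Gaussian $\varepsilon_i$. Thus the conjecture in [10] holds, up to the power of the logarithm, for rank-one coefficients of every order.

### C. Chaining with the fibre norm

Assume (4) for the rest of Section III. Let $\Omega$ be the set of sampled entries with $\phi_i\ne0$. Put $x_i^j=\phi_i^j/\|\phi_i^j\|$, and give $i$ the mass $\mu_i=\|\phi_i\|_{\rm F}^2$, so that $\mu(\Omega)\le e^{2L}$. We may assume that the vectors $x_i^j$ span $\mathbb R^{d_j}$.

Inside integrals and level sets, a vector $w$ of mode $j$ stands for the function $w(i)=\langle x_i^j,w\rangle$. Likewise, a positive semidefinite (PSD) matrix $Q$ of mode $j$ stands for $Q(i)=\langle x_i^j,Qx_i^j\rangle$. Spectral decomposition gives, for every $j$,
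$$\int\prod_{l\ne j}Q_l\,d\mu\le\prod_{l\ne j}\operatorname{Tr}Q_l,\qquad\int\prod_lQ_l\,d\mu\le\sigma_*^2\prod_l\operatorname{Tr}Q_l .\tag{5}$$
The *fibre norm* of a vector $w$ of mode $j$ is
$$\|w\|_\diamond=\sup_v\Big(\int w^4\prod_{l\ne j}v_l^2\,d\mu\Big)^{1/4}.$$
By (5) and the Cauchy-Schwarz inequality,
$$\int w^2\prod_{l\ne j}v_l^2\,d\mu\le\|w\|_\diamond^2\prod_{l\ne j}\|v_l\|^2 .\tag{6}$$
With $g_j$ standard Gaussian in $\mathbb R^{d_j}$, define $\kappa$ by
$$\kappa^2=\max\{1,\ \max_j\mathbb E\|g_j\|_\diamond^4\}.$$

We use three known facts.

- **Dual Sudakov inequality** [17, Sec. 3.3]. For every $\epsilon>0$, the ball $B_j$ contains an $\epsilon$-net for $\|\cdot\|_\diamond$ with at most $\exp(C\kappa/\epsilon^2)$ points.
- **Talagrand's theorem for 2-convex balls** [18, Sec. 4.1]. This entropy bound implies that $B_j$ has nested partitions $\mathcal A_0^j=\{B_j\},\mathcal A_1^j,\dots$ with $|\mathcal A_a^j|\le2^{2^a}$ and
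$$\sum_{a\ge0}2^a\Delta_a^2\le C\kappa\tag{7}$$
for every $w\in B_j$. Here $\Delta_a$ is the $\|\cdot\|_\diamond$-diameter of the cell of $\mathcal A_a^j$ containing $w$.
- **Gaussian concentration** [17]. If $\Gamma$ is $\Lambda$-Lipschitz and $g$ is standard Gaussian, then $\Pr\{\Gamma(g)>\mathbb E\Gamma(g)+\Lambda\sqrt{2x}\}\le e^{-x}$.

For a tuple of vectors, $\Delta_a$ denotes the largest of their cell diameters, and (7) remains true. We also use that the minimum-norm point $z$ of a closed convex set satisfies, for every $z'$ in that set,
$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{8}$$

The idea of controlling the derivative by a fibre seminorm, and combining this with a square-summable chain, is due to Dai and Wang [9]. We prove the form needed here.

**Theorem 3.** *Under (4), $\mathbb E\|X\|\le C\sqrt\kappa$.*

*Proof.* Let $\Psi(v)=\prod_jv_j\in L^2(\mu)$ for $v\in\mathcal B=\prod_jB_j$. The process defining $\|X\|$ has subgaussian increments for the distance $\|\Psi(v)-\Psi(v')\|$. By (5), (6) and telescoping, the derivative of $\Psi$ satisfies
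$$\|\Psi'(v)\|_{\rm F}^2\le r,\qquad\|\Psi'(v)-\Psi'(v')\|_{\rm op}\le r^2\max_j\|v_j-v_j'\|_\diamond .\tag{9}$$

We build nested partitions of $\mathcal B$, starting with $\{\mathcal B\}$ at level 0. Given a cell of level $a$, let $z$ be the minimum-norm point of its closed convex hull. Let $e_1,e_2,\dots$ be the right singular vectors of $\Psi'(z)$, ordered by decreasing singular value. Let $P$ project onto the first $2^a$ of them, or onto all of them if there are fewer. Put
$$[y]^2=\sum_{b\le2^a}(2^a/b)^2\langle y,e_b\rangle^2\ge\|Py\|^2 .$$
Split the cell in three steps:

1. According to the partitions $\mathcal A_{a+1}^j$.
2. According to the least $\rho\in\{2^{-a},2^{1-a},\dots\}$ with $\|P(v-z)\|\le\rho$.
3. Into pieces of $[\cdot]$-diameter at most $\rho/4$.

Step 2 has at most $a+C$ outcomes. By comparison of volumes, step 3 needs at most $\prod_{b\le2^a}(24\cdot2^a/b)\le(24e)^{2^a}$ pieces. Level $a$ therefore has at most $\exp(C2^a)$ cells.

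Fix $v$. Let $z_a$ and $\rho_a$ be the objects attached to its cells, and put $\delta_a=z_{a+1}-z_a$. Then $z_0=0$, and (8) gives $\sum_a\|\delta_a\|^2\le r$. If $\rho_a>2^{-a}$, then $\|P(v-z_a)\|>\rho_a/2$ while $\|P(v-z_{a+1})\|\le\rho_a/4$. In all cases,
$$\rho_a\le4\|\delta_a\|+2^{-a}.$$

Write $s_b(\cdot)$ for singular values, and let $\zeta_a=\max_{b\le2^a}b2^{-a}s_b(\Psi'(z_a))$. Both $z_{a+1}$ and $z_{a+2}$ lie in the hull of the cell of level $a+1$. Hence $[\delta_{a+1}]\le\rho_a/4$ for the seminorm of level $a$, and
$$\|\Psi'(z_a)\delta_{a+1}\|\le\zeta_a(\rho_a+\|\delta_{a+1}\|).$$
Together with (9), this gives
$$\|\Psi(z_{a+2})-\Psi(z_{a+1})\|\le C(\zeta_a+\Delta_a)(\|\delta_a\|+\|\delta_{a+1}\|+2^{-a}).\tag{10}$$

Put $s_b=s_b(\Psi'(v))$. Weyl's inequality and (9) give $\zeta_a\le r^2\Delta_a+\max_{b\le2^a}b2^{-a}s_b$. Since $b^2s_b^2\le2\sum_{b'\le b}b's_{b'}^2$, we obtain
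$$\sum_a2^a\zeta_a^2\le C\kappa+C\sum_a2^{-a}\sum_{b\le2^a}bs_b^2\le C\kappa .$$
Applying the Cauchy-Schwarz inequality to (10), and using $\|\Psi(z_1)\|\le1$, yields
$$\sum_a2^{a/2}\|\Psi(z_{a+1})-\Psi(z_a)\|\le C\sqrt\kappa .$$
Also $\Psi(z_a)\to\Psi(v)$, by (6) and (7). There are at most $\exp(C2^a)$ increments at level $a$, so the generic chaining union bound [18, Sec. 2.2] completes the proof. ∎

For diagonal kernels, the supremum in $\|g_j\|_\diamond$ is attained at coordinate vectors, and a union bound estimates $\kappa$. For general kernels it runs over a product of spheres. The next two subsections deal with this difficulty.

### D. Containers for level sets

Call $E\subset\Omega$ a *$k$-box* if each mode has a vector $w_j$ with $\|w_j\|^2\le k$ and $|w_j|\ge1$ on $E$. By (5), a $k$-box satisfies
$$\mu(E)\le k^{r-1},\qquad\mu(E)\le\sigma_*^2k^r,\qquad\int_Ey^2d\mu\le k^{r-2}\|y\|^2\tag{11}$$
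for a vector $y$ of any mode.

We show that a description much shorter than $k$ bits locates almost all of a box inside a set of controlled mass. The argument combines Maurey's sampling method [19] with the idea behind graph containers [20].

**Lemma 1.** *Let $M\ge4^r$, $\sigma_*\le M^{-2r-4}$, $k\ge1$ and $s=\lceil k/M\rceil$. There is a rule that maps $rs$ samples $\xi_{j,a}\in\{0\}\cup\{\pm x_i^j:i\in\Omega\}$, with $j\le r$ and $a\le s$, to a set $D$ with $\mu(D)\le M^{C_1}k^{r-1}$, and that has the following property. For every $k$-box $E$, the samples can be drawn independently so that*
$$\mathbb E\,\mu(E\setminus D)\le Ck^{r-1}/M,$$
*and so that each sample selects the index $i$ with probability at most $k^{1-r}\mu_i1_E(i)$.*

*Proof.* *The rule.* Define
$$\hat v_j=\frac{Mk}s\sum_a\xi_{j,a},\qquad\hat S_j=\frac{M^4k}s\sum_a\xi_{j,a}\xi_{j,a}^\top,$$
$$Q_j=\hat v_j\hat v_j^\top+M^9k^{2-r}\int x^j(x^j)^\top\prod_{l\ne j}(\hat v_l^2+\hat S_l)\,d\mu .$$
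If $\operatorname{Tr}Q_j\le M^{5r+6}k$ for all $j$, let $D=\{\min_jQ_j\ge1/64\}$. Otherwise let $D=\emptyset$. The bound on $\mu(D)$ follows from (5).

*The samples.* Let $P=k^{1-r}1_E\mu$. By (11), $P$ has mass at most one, and $\int y^2dP\le\|y\|^2/k$. Let $\psi(z)=\sin(\pi z/2)$ for $|z|\le1$ and $\psi(z)=\operatorname{sign}z$ otherwise. With $\theta=\prod_j\operatorname{sign}w_j$, let $(v_1,\dots,v_r)$ minimize, without constraints,
$$\int\Big(1-\theta\prod_j\psi(v_j)\Big)dP+\frac1{Mk}\sum_j\|v_j\|^2 .$$
The value at $(w_1,\dots,w_r)$ is at most $r/M$. Since $|\psi(z)|\le\min(1,2|z|)$, it follows that
$$\|v_j\|^2\le rk,\qquad P\{\min_j|v_j|<1/4\}\le2r/M .\tag{12}$$
Stationarity gives $v_j=Mk\int c_jx^jdP$, where
$$c_j=\tfrac12\theta\,\psi'(v_j)\prod_{l\ne j}\psi(v_l),\qquad|c_j|\le\prod_{l\ne j}\min(1,2|v_l|).$$
Let $\xi_{j,a}$ equal $\operatorname{sign}(c_j(i))x_i^j$ with probability $|c_j(i)|P(i)$, and zero otherwise. With $S_j=\mathbb E\hat S_j$, we then have
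$$\mathbb E\hat v_j=v_j,\qquad\operatorname{Cov}(\hat v_j)\preceq S_j/M,\qquad\operatorname{Tr}\hat S_j\le M^4k .\tag{13}$$
Thus $\mathbb E(\|\hat v_l\|^2+\operatorname{Tr}\hat S_l)\le M^5k$. By (5) and independence, $\mathbb E\operatorname{Tr}Q_j\le M^{5r+5}k$. The trace test therefore fails with probability at most $r/M$.

*Coverage.* By (12), it remains to prove that
$$\Pr\{Q_j(i)<1/64\}\le C/M\quad\text{whenever }|v_j(i)|\ge1/4.$$
If $S_j(i)\le1$, this follows from Chebyshev's inequality for $\hat v_j(i)$.

Suppose that $S_j(i)>1$, and put $y=x_i^j$. Using $2|c_j|\le M^{-4}+M^4c_j^2$, we get
$$1<M^4k\int|c_j|y^2dP\le\frac12+\frac{M^8k}2\int c_j^2y^2dP .\tag{14}$$
For a set $I$ of modes other than $j$, let $I^c$ be the remaining modes other than $j$, and put
$$V_I=\int y^2\prod_{l\in I}S_l\prod_{l\in I^c}v_l^2\,d\mu .$$
Choose $I$ to maximize $V_I$. By (14) and the bound on $c_j$, we have $V_I\ge V_\emptyset\ge M^{-9}k^{r-2}$. Consider
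$$V=\int y^2\prod_I\hat S_l\prod_{I^c}v_l^2\,d\mu,\qquad U=\int y^2\prod_I\hat S_l\Big(\prod_{I^c}\hat v_l-\prod_{I^c}v_l\Big)^2d\mu .$$

The variable $V$ is an average of $s^{|I|}$ terms with mean $V_I$. By (5), each term lies between 0 and $\sigma_*^2(M^4k)^{r-1}$. Two terms are independent unless they share a sample, which happens for at most a fraction $r/s$ of the pairs. Hence
$$\Pr\{V<V_I/2\}\le\frac{4r\sigma_*^2(M^4k)^{r-1}}{sV_I}\le4r\sigma_*^2M^{4r+6}\le\frac{4r}M .$$
By independence of the modes, (13), and the choice of $I$,
$$\mathbb EU\le\frac1M\sum_{I'\supsetneq I}V_{I'}\le\frac{2^rV_I}M .$$
So $V\ge V_I/2$ and $U\le V_I/8$, except with probability $C/M$. On this event the triangle inequality gives
$$Q_j(i)\ge M^9k^{2-r}(\sqrt V-\sqrt U)^2\ge1/8 .\qquad∎$$

Naming one sample in $\Omega$ costs about $L$ bits. Inside a container it costs only about $\log M$ bits. Iterating Lemma 1 therefore removes $L$ from the description length.

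**Lemma 2.** *Let $M\ge4^r$, $\sigma_*\le(ML)^{-8r-16}$ and $k\ge1$. There is a probability law $\Pi$ on sets $D$ with $\mu(D)\le M^{C_1}k^{r-1}$ such that every $k$-box $E$ has a probability law $\Pi_E$ satisfying*
$$\Pi_E\le\exp(Ck/\sqrt M)\,\Pi,\qquad\mathbb E_{D\sim\Pi_E}\,\mu(E\setminus D)\le Ck^{r-1}/M .$$

*Proof.* Put $M_h=M^{2^h}$, and let $H\ge0$ be the first index with $M_H\ge L^2$. Then $M_H\le(ML)^4$, so Lemma 1 applies with each $M_h$, $h\le H$. If $k<M_H$, then (11) gives $\mu(E)\le k^{r-1}/M$, and we take $D=\emptyset$.

Otherwise put $D_{H+1}=\Omega$. For $h=H,\dots,0$, obtain $D_h$ by applying Lemma 1 with parameter $M_h$ to the box $E\cap D_{h+1}$. Let $\Pi_E$ be the law of $D_0$. The expected mass lost is at most $Ck^{r-1}\sum_h1/M_h\le Ck^{r-1}/M$.

We have $\mu(D_{h+1})\le\Lambda_hk^{r-1}$, where $\Lambda_H=e^{2L}$ and $\Lambda_h=M_h^{2C_1}$ for $h<H$. In both cases $\log(4\Lambda_h)\le C\sqrt{M_h}$.

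Define $\Pi$ by running the same rules on different samples. At stage $h$, each sample selects each signed index $i\in D_{h+1}$ with probability $k^{1-r}\mu_i/(4\Lambda_h)$. It is zero with the remaining probability, which is at least $1/2$. This procedure does not depend on $E$. Given the past, each outcome of a sample is at most $4\Lambda_h$ times as likely under the first procedure as under the second. Stage $h$ has at most $2rk/M_h$ samples, so the total likelihood ratio is at most
$$\exp\Big(Ck\sum_hM_h^{-1/2}\Big)\le\exp(Ck/\sqrt M).\qquad∎$$

Both lemmas use only (5) and $\mu(\Omega)\le e^{2L}$. They remain valid if some modes are frozen at vectors $w_l\in B_l$ and $\mu$ is multiplied by $\prod w_l^2$, provided that at least two modes remain.

### E. Gaussian mean of the fibre norm

By symmetry we consider mode 1. Let $g=g_1$ and $G_\lambda=\{|g|\ge2\lambda\}$. We will show that no measure $\prod_{l\ge2}v_l^2\,\mu$ puts much mass on $G_\lambda$. The parameters $T$ and $\lambda$ will satisfy
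$$T\ge\max(\kappa,A),\qquad\lambda^2\ge A\log T,\qquad\sigma_*\le(TL)^{-A},\tag{15}$$
where $A$ is a sufficiently large constant. The unknown $\kappa$ constrains $\lambda$ only through its logarithm, and this will force $\kappa$ to be bounded.

For a measure $\nu$ on $\Omega$, put $\|\nu\|_{\rm op}=\sup_{y\in B_1}\int y^2d\nu$. Let $\chi(z)=\min\{1,(|z|-\lambda)_+\}$. Then $\chi(g)=1$ on $G_\lambda$, and $\mathbb E\chi(g(i))^2\le e^{-\lambda^2/2}$. Moreover, $g\mapsto\|\chi(g)\|_{L^2(\nu)}$ is Lipschitz with constant $\|\nu\|_{\rm op}^{1/2}$.

**Lemma 3.** *Under (15), with probability at least $1-1/T$,*
$$\int_{G_\lambda\cap\{Q\ge1\}}\prod_{l\ge2}v_l^2\,d\mu\le C/T$$
*for all $k>0$, all PSD $Q$ of mode 1 with $\operatorname{Tr}Q\le k$, and all $v_l\in B_l$ with $\min_{l\ge2}\|v_l\|_\diamond^2\le T/k$.*

*Proof.* *Reduction to boxes.* Round $k$ up to a power of two, so that $\|v_{l_0}\|_\diamond^2\le2T/k$ for some $l_0\ge2$. By (5), the integral is at most $\sigma_*^2k$. We may therefore assume $k\ge T^4$.

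If $y\sim N(0,4Q)$ and $Q(i)\ge1$, then $|y(i)|\ge1$ and $\|y\|^2\le32k$ hold together with probability at least $0.6-1/8>1/3$. At the price of a factor 3, we can thus replace $\{Q\ge1\}$ by $\{|y|\ge1\}$ for some $y$ with $\|y\|^2\le32k$.

For each $k$, fix nets of the balls $B_l$ with squared fibre-norm radius $T^4/k$. Since $\kappa\le T$, each has at most $\exp(Ck/T^3)$ points. For $l\ne l_0$ let $w_l$ be the net point nearest to $v_l$, and let $w_{l_0}=0$. Put $z_l=v_l-w_l$, so that $\|z_l\|\le2$ and $\|z_l\|_\diamond^2\le T^4/k$. After expanding $\prod_l(w_l+z_l)$, it suffices to bound $\nu(G_\lambda\cap\{|y|\ge1\})$, where
$$\nu=\prod_{l\in J}z_l^2\,\mu',\qquad\mu'=\prod_{l\ge2,\ l\notin J}w_l^2\,\mu,\qquad l_0\in J\subset\{2,\dots,r\}.$$
For $l\in J$, inequality (5) and the definition of the fibre norm give, respectively,
$$\nu\{|y|\ge1,\ z_l^2<1/(Tk)\}\le\frac{C\|y\|^2}{Tk}\le\frac CT,$$
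$$\nu\{|y|\ge1,\ z_l^2>T^9/k\}\le\frac{Ck}{T^9}\|y\|^2\|z_l\|_\diamond^4\le\frac CT .$$
Remove these sets, and call the remainder $E\subset G_\lambda$. It is a $4Tk$-box for $\mu'$ in the modes $\{1\}\cup J$. By (6) in mode $l_0$, the measure $1_E\nu$ belongs to the deterministic class
$$\mathcal M=\{\omega:\ 0\le\omega\le(T^9/k)^{|J|}\mu',\quad\|\omega\|_{\rm op}\le CT/k\}.$$

*Probability estimate.* Fix $k$, $J$ and the net points. Call $g$ *bad* if some $\omega\in\mathcal M$ of mass at least $5/T$ is carried by a $4Tk$-box $E\subset G_\lambda$. Apply Lemma 2 to $\mu'$, with box parameter $4Tk$ and $M=T^{10r}$. For a container $D$, let
$$\Gamma_D(g)=\sup_{\omega\in\mathcal M}\Big(\int_D\chi(g)^2d\omega\Big)^{1/2}.$$
This function has squared Lipschitz constant at most $CT/k$, and
$$\mathbb E\Gamma_D^2\le(4T^{10})^{|J|}M^{C}e^{-\lambda^2/2}\le1/T .$$
Gaussian concentration gives $\Pr\{\Gamma_D^2\ge4/T\}\le\exp(-k/(CT^2))$.

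If $g$ is bad, Lemma 2 gives
$$\mathbb E_{D\sim\Pi_E}\,\omega(E\setminus D)\le C(4T^{10})^{|J|}/M\le1/(2T).$$
Hence $\Gamma_D(g)^2\ge4/T$ with $\Pi_E$-probability at least $1/2$, and so with $\Pi$-probability at least $\frac12\exp(-Ck/T^3)$. Since $\Pi$ does not depend on $g$, Fubini's theorem yields
$$\Pr\{g\text{ is bad}\}\le2\exp\big(Ck/T^3-k/(CT^2)\big).$$
For large $A$, the sum over $J$ and the net points is at most $2^{r+1}e^{-k/T^3}$. The sum of this over powers of two $k\ge T^4$ is at most $1/T$. ∎

Lemma 3 treats one scale $k$. The next lemma adds the scales without paying for their number.

**Lemma 4.** *If (15) holds and $T=2^W$ for an integer $W$, then*
$$\beta(\lambda):=\mathbb E\sup_v\int_{G_\lambda}\prod_{l\ge2}v_l^2\,d\mu\le CW/T .$$

*Proof.* *A counting function.* For a function $f$ on $\Omega$ and $\eta>0$, let $\pi(f,\eta)$ be the least trace of a PSD matrix $Q$ of mode 1 with $\|1_{\{Q<1\}}f^2\mu\|_{\rm op}\le\eta$. Then
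$$\pi(f+f',4\eta)\le\pi(f,\eta)+\pi(f',\eta),\qquad\sum_{h\in\mathbb Z}2^{-h}\pi(f,2^{-h})\le2\int f^2d\mu .\tag{16}$$
The first inequality follows by adding the two matrices. For the second, let $Q_\eta$ attain
$$Z(\eta)=\min_{Q\succeq0}\Big\{\eta\operatorname{Tr}Q+\int(1-Q)_+f^2d\mu\Big\}.$$
Perturbing $Q_\eta$ in a direction $yy^\top$ shows that $\int_{\{Q_\eta<1\}}y^2f^2d\mu\le\eta\|y\|^2$. Hence
$$\eta\,\pi(f,\eta)\le\eta\operatorname{Tr}Q_\eta\le2\big(Z(\eta)-Z(\eta/2)\big).$$
The sum telescopes, and $0\le Z\le\int f^2d\mu$.

*Decomposition.* Fix $v=(v_2,\dots,v_r)$ and put $f=\prod_{l\ge2}v_l$. For $h\in\mathbb Z$, let $a(h)$ be the first level with $\Delta_a^2\le2^{-h}$. If $a(h)=a\ge1$, then $2^{-h}<\Delta_{a-1}^2$. So (7) gives
$$\sum_{h:\,a(h)\ge1}2^{a(h)-h}\le C\kappa .\tag{17}$$
Let $v_l^h$ be the minimum-norm point of the closed convex hull of the cell of $v_l$ at level $a(h)$, and let $f_h=\prod_{l\ge2}v_l^h$. For $h\ge0$, write $f=f_h^-+f_h^0+f_h^+$, where
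$$f_h^-=f_{h-2W},\qquad f_h^0=f_{h+W}-f_{h-2W},\qquad f_h^+=f-f_{h+W}.$$
By (6) and telescoping,
$$\|(f_h^+)^2\mu\|_{\rm op}\le r^22^{-h}/T .\tag{18}$$
The function $f_h^0$ is a sum of $r-1$ products. Each has one factor $\delta_{l,h}=v_l^{h+W}-v_l^{h-2W}$, and its other factors lie in the unit balls. With $e_h=\sum_l\|\delta_{l,h}\|^2$, the cell diameters, (5) and (8) give
$$\|\delta_{l,h}\|_\diamond^2\le T^22^{-h},\qquad\int(f_h^0)^2d\mu\le re_h,\qquad\sum_he_h\le3rW .\tag{19}$$

Let $Q_h$ attain $\pi_h=\pi(f_h^-,16\cdot2^{-h})$, with ties broken by a fixed rule. By (16) and (18), $\pi_h\le\pi(f,2^{-h})+\pi(f_h^0,2^{-h})$. Then (16) and (19) imply
$$\sum_{h\ge0}2^{-h}\pi_h\le CW .\tag{20}$$

Put $\Omega_h=\{Q_h<1\le Q_{h+1}\}$. We have $Q_h=0$ whenever $16\cdot2^{-h}\ge\sigma_*^2$, and in particular $Q_0=0$. Also, $Q_h(i)<1$ implies $f_h^-(i)^2\mu_i\le16\cdot2^{-h}$, while $f_h^-\to f$. The sets $\Omega_h$ therefore cover the support of $f$. Every measure $\nu$ satisfies
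$$\nu(\Omega_h)\le\int_{\Omega_h}Q_{h+1}\,d\nu\le\pi_{h+1}\|1_{\Omega_h}\nu\|_{\rm op}.\tag{21}$$
It remains to bound the squares of the three parts of $f$ on $G_\lambda\cap\Omega_h$, and to sum over $h$.

*The part $f_h^+$.* By (18), (20) and (21), its total contribution is at most $CW/T$.

*The part $f_h^0$.* Put $\alpha_h=e_h+2^{-h}\pi_{h+1}$. There is nothing to bound if $\alpha_h=0$. Otherwise apply Lemma 3 to each product in $f_h^0/\sqrt{\alpha_h}$, with $Q=Q_{h+1}$, $k=2^h\alpha_h$, and $T^2$ in place of $T$. This is allowed after doubling $A$, because $\delta_{l,h}/\sqrt{\alpha_h}$ lies in $B_l$ and has squared fibre norm at most $T^2/k$. On the event of that lemma, the total contribution is at most $C\sum_h\alpha_h/T^2\le CW/T^2$ for every $v$.

*The part $f_h^-$.* The measure $\nu_h=1_{\Omega_h}(f_h^-)^2\mu$ has $\|\nu_h\|_{\rm op}\le16\cdot2^{-h}$. By (20) and (21), $\sum_h\nu_h(\Omega)\le CW$. Furthermore, $\nu_h$ is determined by $h$, the level $a=a(h+1-2W)$, and the cells of $v$ at that level. For given $h$ and $a$ there are at most $2^{r2^a}$ possibilities.

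Apply Gaussian concentration to each possibility, with $x=(r+1)2^a+h+W+2$. With probability at least $1-1/T$, all of them satisfy
$$\nu_h(G_\lambda)\le2e^{-\lambda^2/2}\nu_h(\Omega)+C2^{-h}(2^a+h+W).$$
We sum over those $h$ with $\Omega_h\ne\emptyset$, all of which have $2^{-h}\le\sigma_*^2$. The first terms add up to at most $CW/T$. By (17), the terms $2^{a-h}$ with $a\ge1$ add up to at most $C\kappa/T^2\le C/T$. The remaining terms add up to at most $C\sigma_*W\le CW/T$.

The supremum in the lemma is thus at most $CW/T$ with probability at least $1-2/T$. It never exceeds one, by (5), and the bound on its mean follows. ∎

**Theorem 4.** *Under (4), $\kappa\le CL$. There is a constant $c$ such that $\kappa\le C$ whenever also $\sigma_*\le(2L)^{-c}$.*

*Proof.* Integration over level sets gives
$$\mathbb E\|g\|_\diamond^4\le64\int_0^\infty\lambda^3\beta(\lambda)\,d\lambda .\tag{22}$$
We have $\beta(\lambda)\le1$ and $\beta(\lambda)\le\mathbb E\mu(G_\lambda)\le e^{2L-2\lambda^2}$. The range $\lambda^2\ge2L$ thus contributes at most $C$ to (22), and the remaining range at most $CL^2$. This proves the first claim.

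Now let $C_2\log(2\kappa)\le\lambda^2\le2L$, and let $T$ be the least power of two above $\max(\kappa,A,\lambda^6)$. If $C_2$ is large, then $\lambda^2\ge A\log T$. By the first claim $T\le CL^3$, so the last condition in (15) holds if $c$ is large. Lemma 4 gives $\beta(\lambda)\le C\lambda^{-5}$, and this range also contributes at most $C$ to (22).

For smaller $\lambda$ we use $\beta\le1$. The argument applies to every mode, so
$$\kappa^2\le C\log^2(2\kappa).$$
Since $\kappa$ is finite, it is bounded by a constant. ∎

## IV. Examples

This section evaluates the bounds analytically. Let $m=u$, and let every mode have $N$ objects. Suppose that their features $\phi\in\mathbb R^d$ satisfy $\|\phi\|^2=d$ and $N^{-1}\sum_\phi\phi\phi^\top=I$. Let $\mathcal S_n$ be any Latin hypercube, meaning that any $r-1$ indices extend to exactly one sampled entry. Then
$$\sigma^2=nd,\qquad\tau^2=nd^r,\qquad L=1+\tfrac{r-1}2\log d .$$

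First suppose that $N^{-1}\sum_\phi|\langle\phi,v\rangle|^{2+2\epsilon}\le\Lambda$ in every mode and for all unit $v$, where $0<\epsilon\le1/(r-1)$. Put $f_j=\langle\phi^j,v_j\rangle^2\le d$. Hölder's inequality applied to $\prod_jf_j=\prod_j(\prod_{l\ne j}f_l)^{1/(r-1)}$ gives
$$\frac{\sigma_*^2}n\le\sup_v\prod_j\Big(\frac1N\sum_\phi f_j^{r/(r-1)}\Big)^{(r-1)/r}\le\Lambda^{r-1}d^{1-(r-1)\epsilon}.$$
Theorem 2 and (2) now yield
$$R_n(\mathcal F_K)\asymp t\sqrt{d/m},\qquad R_n(\mathcal F_R)\asymp t\sqrt{d^r/m},$$
with constants depending only on $r$, $\Lambda$ and $\epsilon$. Neither expression involves $N$ except through $m$, and factorization gains a factor $d^{(r-1)/2}$. For $r\ge3$, applying a matrix inequality to an unfolding of $X$ cannot give this result. Every unfolding has rank at most $d^{\lfloor r/2\rfloor}$, so its mean spectral norm is at least $\sqrt{nd^{\lceil r/2\rceil}/2}$.

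The second example shows that some condition on $\sigma_*$ is necessary. Let $d$ divide $N$, sample the entries with $i_1+\dots+i_r\equiv0\pmod N$, and give object $a$ the cluster feature $\sqrt d\,e_{a\bmod d}$. Then $X$ has $d^{r-1}$ independent entries of variance $nd$, its other entries vanish, and $\sigma_*=\sigma$. As $N/d\to\infty$ these entries become Gaussian after normalization, and the largest has mean of order $\sigma\sqrt{\log d}$.

The bound $C\sigma\sqrt L$ in (3) is therefore attained, and the exponent $c$ must be at least $1/2$. We have not determined whether $c=1/2$ suffices for general kernels when $r\ge3$.

## References

[1] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Generalization error bounds for kernel matrix completion and extrapolation," *IEEE Signal Process. Lett.*, vol. 27, 2020.

[2] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Matrix completion and extrapolation via kernel regression," *IEEE Trans. Signal Process.*, vol. 67, 2019.

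[3] J. A. Bazerque, G. Mateos, and G. B. Giannakis, "Rank regularization and Bayesian inference for tensor completion and extrapolation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] R. El-Yaniv and D. Pechyony, "Transductive Rademacher complexity and its applications," *J. Artif. Intell. Res.*, vol. 35, 2009.

[5] O. Shamir and S. Shalev-Shwartz, "Matrix completion with the trace norm: Learning, bounding, and transducing," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] A. Ledent, R. Alves, Y. Lei, and M. Kloft, "Fine-grained generalization analysis of inductive matrix completion," in *Proc. NeurIPS*, 2021.

[7] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.

[8] M. T. Boedihardjo, "Injective norm of random tensors with independent entries," preprint, 2024.

[9] G. Dai and K. Wang, "Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions," arXiv:2611.02813, 2026.

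[10] A. S. Bandeira and M. T. Boedihardjo, "The spectral norm of Gaussian matrices with correlated entries," arXiv:2104.02662, 2021.

[11] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[12] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982, 2026.

[13] A. S. Bandeira, S. Gopi, H. Jiang, K. Lucca, and T. Rothvoss, "A geometric perspective on the injective norm of sums of random tensors," preprint, 2024.

[14] I. Aden-Ali, "On the injective norm of sums of random tensors and the moments of Gaussian chaoses," preprint, 2025.

[15] A. S. Bandeira, D. Dmitriev, K. Lucca, P. Nizić-Nikolac, and A. Rödder, "Randomstrasse101: Open problems of 2025," arXiv:2603.29571, 2026.

[16] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin-Kahane inequality," *Studia Math.*, vol. 109, 1994.

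[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[18] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[20] A. A. Sapozhenko, "On the number of connected subsets with given cardinality of the boundary in bipartite graphs," *Metody Diskret. Analiz.*, vol. 45, 1987.
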